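# A Recurrent State for Every Context: Overcoming the Aggregation Limits of Sparse Attention via Interleaved State-Space Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models (SSMs) combined with context-dependent sparse attention can recall a value from its context and key in near-linear time. Long documents also update their entries, and an answer may depend on every update. Neither component seems suited to this: a small recurrent state cannot track many entries, and hashing attention sees only the latest tokens in a bin. We study the problem through *joint tally*, which asks for the running total of a queried context–key pair.

We first prove that $L$ sparse attention layers reading $K$ positions each, with $B$ bits of SSM state below and above them, need $(B+1)K^L=\tilde\Omega(n)$ on sequences of length $n$. This is tight for every fixed $L$. We then show that the barrier disappears when an SSM is placed *between* two attention layers. Two blocks of an SSM followed by hashing attention compute all totals exactly, with high probability, using $B,K=O(\log^2 n)$. A fixed layer order admits polylogarithmic resources if and only if it contains attention, SSM, attention as a subsequence. Consequently, constant-depth hybrids of polylogarithmic width can run a separate associative recurrence for every context, and can execute every causal RASP program with comparison selectors.

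## 1 Introduction

Hybrid architectures divide long-context modeling between two cheap components. An SSM [2] summarizes the whole prefix in a small state, while sparse attention retrieves a few tokens exactly. Zhan, Zhao, Zhu and Tang [1] justify this design with *joint recall*, in which a value is determined by a context and a key together. They solve it with an SSM layer followed by a locality-sensitive hashing (LSH) attention layer [3]. To keep attention sparse, they let each query see only the $k$ latest keys in its bin.

This per-bin window is harmless in joint recall, where every entry is written once. Now consider a ledger that records Alice's spending in the U.K. at thousands of scattered places, among thousands of other accounts. Her total depends on far more entries than the window holds, and there are far more accounts than the SSM can store. This raises our question: **does the per-bin window limit what the hybrid can aggregate?**

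The answer depends on the order of the layers. For the two-layer model of [1] it does, and the state or the window must grow to about $\sqrt n$. For the same model *stacked twice*, polylogarithmic resources suffice. The first attention layer replays the history of sampled accounts at consecutive positions. The next SSM adds up the replay, and the second attention layer retrieves the subtotals.

We make three contributions:

1. We determine, up to logarithmic factors, the trade-off between state, sparsity and depth on joint tally when no SSM lies between two attention layers. The lower bound allows arbitrary pairwise scores and unbounded representations.
2. We show that one interleaved SSM reduces the resources from polynomial to polylogarithmic. This classifies all fixed layer orders.
3. We extend the construction to one associative recurrence per context, and to the counting and averaging heads of RASP [7].

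## 2 Preliminaries

Sections 2.1–2.3 define the layers, and Section 2.4 reviews joint recall.

Positions are $0,\dots,n-1$, where $n=2^J\ge4$. A *word* has $O(\log n)$ bits. Position $t$ holds a representation $h_t$, which is initially a function of its token. Every map may depend on the position and on a random seed that is independent of the input. The notation $\tilde O,\tilde\Omega$ hides powers of $\log n$ at fixed depth.

### 2.1 Sparse Attention

We use a general top-$k$ model, following Ding [5]. A *sparse layer* has heads $g$ with budgets $k_g$. Head $g$ gives each $s\le t$ an arbitrary score

$$\phi_{g,t,s}(h_t,h_s)\in\mathbb R\cup\{-\infty\}.$$

It selects the $k_g$ positions with the highest finite scores, or all of them if there are fewer. Ties favor later positions. The new $h_t$ is an arbitrary function of the old $h_t$ and of the pairs $(s,h_s)$ selected by each head.

Throughout, $K\ge1$ bounds $\sum_g k_g$ in every layer. The model includes fixed patterns and LSH attention. It also includes the Key Selection and HAX patterns of [1], with the running sum of queries in their scorer counted as an SSM layer.

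### 2.2 Hashing Attention

A *hash layer* is a special sparse layer. In each head, a position may write a payload under a label, and may read a label. It receives the $k_g$ latest payloads written under the label it reads, up to and including its own position. We call $k_g$ the *window*.

All attention layers in our constructions are hash layers. Appendix A implements them with the sign-bit LSH attention of [1].

### 2.3 Generalized State-Space Model

We use the generalized SSM of [1, 4] with a residual connection:

$$U_t=u_t(U_{t-1},h_t),\qquad h_t\leftarrow r_t(U_t,h_t).$$

We write $B$ for the total number of state bits over all SSM layers. A *block* is an SSM layer followed by a hash layer.

### 2.4 Joint Recall

Joint recall presents a table of values indexed by context and key, and then queries it. The first layer in the solution of [1] attaches the current context and key to each token. We call this pair an *address*, and assume that tokens already carry their addresses. In a model that begins with an SSM, this step adds only $O(1)$ words to the first state.

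## 3 Joint Tally

We motivate and define the task in Sections 3.1 and 3.2, and state our results in Section 3.3.

### 3.1 Motivation

Many questions about a long document concern the whole history of one entity:

- How much has Alice spent in the U.K.?
- How often has this word appeared so far?

The entity is named only when the question arrives. One dense attention head can average over all matching tokens, and histograms are a standard example of a Transformer algorithm [7]. Recall tasks do not test whether an efficient architecture retains this ability.

### 3.2 Formulation

Token $t$ consists of three words: an address $a_t$, an integer $v_t$, and a queried address $q_t$. The required output is

$$y_t=\sum_{s\le t:\ a_s=q_t}v_s. \tag{1}$$

Joint recall is the case in which each address receives at most one nonzero value. A model *solves* the task if, for every input, all $n$ outputs are exact with probability $1-O(1/n)$ over the seed.

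### 3.3 Theoretical Analysis

#### 3.3.1 Categorization of layer orders

A model is *interleaved* if some SSM layer has a sparse layer before it and another after it. A non-interleaved model therefore consists of *lower* SSM layers, then $L$ sparse layers, then *upper* SSM layers. Any of these groups may be empty.

#### 3.3.2 Limited expressiveness of non-interleaved hybrids

**Proposition 1 (Lower bound without interleaving).** *Suppose a non-interleaved model with $L$ sparse layers computes each $y_t$ with probability at least $2/3$ on every input. Then, for an absolute constant $C$,*

$$(B+1)K^L\ \ge\ \frac{n}{(C\log n)^{L+1}}.$$

**Proposition 2 (Tightness).** *Fix $L\ge1$. For every integer $\theta\ge2$, joint tally is solved by $L$ hash layers followed by one SSM layer, with*

$$K=O(\theta\log n),\qquad B=O\big((n/\theta^L+1)\log n\big).$$

*Remark 3.1.* The best non-interleaved model with $L$ sparse layers has $\max(B,K)=\tilde\Theta(n^{1/(L+1)})$. Polylogarithmic resources require $L=\Omega(\log n/\log\log n)$. For one block we get $(B+1)K=\tilde\Omega(n)$. Zhan et al. derive this trade-off for context-*independent* attention on recall. On tally it applies to context-dependent attention too.

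#### 3.3.3 Improved expressiveness of interleaved hybrids

Our main result is that a second block removes the polynomial cost.

**Proposition 3 (Two blocks suffice).** *Two blocks solve joint tally with $B=O(\log^2n)$ and $K=O(\log^2n)$, in total time $n\,\mathrm{polylog}\,n$. Each hash layer has $O(\log n)$ heads with window $O(\log n)$.*

*Remark 3.2.* Both SSMs in this construction are diagonal linear recurrences with gates in $\{0,1\}$. One overwrites registers, and the other accumulates sums with resets.

The first SSM can be removed at the price of more logarithmic factors.

**Proposition 4 (Three layers suffice).** *A hash layer, an SSM layer and a second hash layer solve joint tally with $B=O(\log^5n)$ and $K=O(\log^4n)$.*

Unused layers can act as the identity, so Propositions 1 and 4 give a complete classification.

**Corollary 5 (Dichotomy).** *A fixed order of SSM and sparse layers can solve joint tally with polylogarithmic $B$ and $K$ if and only if it is interleaved.*

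#### 3.3.4 Expressiveness beyond sums

**Proposition 6 (A recurrence for every address).** *Let the values $v_t$ belong to a monoid whose elements have $b$-bit encodings, and replace the sum in (1) by the product in time order. Four blocks solve this task with $B=O((b+\log n)\log n)$ and $K=O(\log^2n)$.*

*Remark 3.3.* The values may be transitions of a finite automaton, or affine updates $U\mapsto M_tU+c_t$ over a finite ring. A hybrid with one small recurrent state thus emulates up to $n$ independent selective SSMs, with every token routed to one of them by its content.

RASP [7] describes Transformer algorithms through position-wise operations and selectors. A head returns the number of selected positions, or the mean of a sequence over them. A *comparison selector* is a fixed Boolean combination of tests $x_s=z_t$, $x_s<z_t$ and $x_s>z_t$ between previously computed sequences. It is *causal* if it is restricted to $s\le t$.

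**Corollary 7 (RASP in near-linear time).** *Fix a RASP program with causal comparison selectors, whose values are stored as fixed-point words, with means rounded. A constant number of blocks of polylogarithmic width, with polylogarithmic $B$ and $K$, reproduces all its outputs with probability $1-O(1/n)$.*

Section 4 gives the construction for Proposition 3. The proofs are in Appendices B and C.

## 4 Method

We identify the obstacle in Section 4.1, introduce a replay schedule in Section 4.2, and implement it in Section 4.3.

### 4.1 Limitation of the Per-Bin Window

An ordinary hash table solves the task by reading a total, adding $v_t$, and writing the result back. A hybrid cannot do this, because an attention layer reads only what a lower layer has written. Each round of reading and writing uses up a layer, and combines at most $K$ subtotals.

An SSM can combine any number of terms in one layer, provided that it follows only a few addresses at a time. The updates must therefore be regrouped by address. The regrouping has to be causal, use no additional tokens, and finish in time for every query.

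### 4.2 Sampled Replay

**Leaders.** A *$j$-interval* is a set of positions $[i2^j,(i+1)2^j)$. The leader of a $0$-interval is its only position. The leader of a $(j+1)$-interval is chosen from the leaders of its two halves by an independent fair coin. We call the leader of a $j$-interval a *$j$-leader*.

For fixed $j$, the leaders are independent and uniform in their intervals. Every $(j+1)$-leader is also a $j$-leader.

**Segments.** For a $j$-leader $s$, let $\mathrm{prev}_j(s)$ be the preceding $j$-leader with the same address, or $-1$ if there is none. Define

$$\mathrm{Seg}_j(s)=\{u:\ \mathrm{prev}_j(s)<u\le s,\ a_u=a_s\},\qquad Z_j(s)=\sum_{u\in \mathrm{Seg}_j(s)}v_u.$$

In particular, $Z_0(s)=v_s$. A segment may span most of the sequence, but it is unlikely to contain more than $O(2^j\log n)$ positions.

**Replay.** Each position $u$ has an independent uniform *tag* $\tau_u\in\{0,\dots,n-1\}$. For $j\ge1$, the segment of a $j$-leader is replayed during the next $j$-interval. Position $t$ of that interval handles the members $u$ with $\tau_u\equiv t\pmod{2^j}$. Thus only one replay is active at each level, and it handles $O(\log n)$ updates per step.

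The last position of the replay interval *publishes* $Z_j(s)$. At level $0$, position $s$ publishes $Z_0(s)$ itself.

**Queries.** At time $t$, let $P_j$ be the latest $j$-leader with address $q_t$ whose level-$j$ sum has been published. Set $P_j=-1$ if there is none, and set $P_J=-1$.

At each level, sums are published in the order of their leaders. A leader's level-$j$ sum is published no later than its level-$(j+1)$ sum. Hence $P_{j+1}\le P_j$, and $P_{j+1}$ is either $-1$ or a $j$-leader. The level-$j$ segments therefore tile the occurrences of $q_t$ in $(P_{j+1},P_j]$. Since $P_0$ is the latest occurrence of $q_t$,

$$y_t=\sum_{j=0}^{J-1}\ \sum_{\substack{s\text{ a }j\text{-leader},\ a_s=q_t\\ P_{j+1}<s\le P_j}}Z_j(s). \tag{2}$$

### 4.3 Hybrid Block Design

Set

$$\lambda=\lceil4\ln n\rceil,\qquad k=12(\lambda+1).$$

Leader levels and tags are independent of the input, and form a random positional encoding of $O(1)$ words. Layers 1–3 run in parallel for $1\le j<J$, and Layer 4 also includes $j=0$.

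**Layer 1 (SSM).** Keep two registers per level. The leader $s$ of the $i$-th $j$-interval writes $(s,a_s)$ to register $i\bmod2$. Every position of the next interval can read this pair.

**Layer 2 (hash).** Let $s$ be the leader of the $j$-interval preceding the one that contains $t$. Use two heads.

- Each $j$-leader $u$ writes $u$ under the label $a_u$. Position $t$ reads $a_s$ with window $3$. At most one $j$-leader lies in $(s,t]$, so this reveals $\mathrm{prev}_j(s)$.
- Each position $u$ writes $(u,v_u)$ under the label $(a_u,\tau_u\bmod2^j)$. Position $t$ reads $(a_s,t\bmod2^j)$ with window $k$.

Position $t$ adds the received values $v_u$ for which $\mathrm{prev}_j(s)<u\le s$.

**Layer 3 (SSM).** Accumulate these sums, resetting at the start of every $j$-interval.

**Layer 4 (hash).** In the head for level $j$, the publishing position writes $s$ and the computed sum under the label $a_s$. Position $t$ reads $q_t$ in each head with window $k$. The latest entries give the $P_j$, and the output is (2).

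The output is exact whenever the windows contain all the entries needed. Appendix B.3 shows that they do with high probability.

## 5 Related Work

### 5.1 Analysis of Sparse Attention

The closest lower bound is due to Ding [5], who proves a top-$k$ switching lemma and separates sparse from full attention on Andreev's function. His model has no recurrence. That function aggregates only $O(\log n)$ parities, which a small SSM can compute. Joint tally stays hard with SSMs both below and above the attention layers.

Our Lemmas 8 and 9 are variants of Ding's restriction argument, which builds on Håstad [17] and Razborov [18]. Beame and Håstad [19] used restrictions similarly for parallel machines. The new step in Proposition 1 is the treatment of the recurrent layers.

Liu et al. [6] analyze hashing attention that averages over an *entire* bin, including exact-match attention. Their simulation of massively parallel computation uses width $n^\varepsilon$. Proposition 3 obtains causal exact-match attention from windowed bins at polylogarithmic width.

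### 5.2 Hybrid Architectures

Zhan et al. [1] and Cooper et al. [8] prove advantages of hybrids on retrieval tasks. Merrill et al. [10] ask whether repeated alternation of full attention and recurrence adds expressiveness. Cooper et al. [9] separate layer orders when attention has a positional window, using gaps that the window cannot cross. Corollary 5 gives a separation for attention that can select from the whole prefix by content.

Other work changes the architecture to support aggregation, through approximate sketches [11] or several routed memories [12]. Our constructions obtain exact totals and routed memories from the existing layer types.

### 5.3 Parallel Algorithms and Data Structures

Running sums by address are known in parallel computing as the multiprefix operation [13]. Our constructions borrow three classical ideas. Nested random segments come from skip lists [14]. Computing dyadic summaries in the background comes from worst-case dynamization [15]. Sampling and random placement followed by prefix sums come from randomized parallel sorting [16]. Our contribution is to schedule this work causally through two rounds of retrieval, with no layer reading its own output from the cache.

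## 6 Conclusion

We asked whether the per-bin window prevents a hybrid from aggregating the history of each context. Without interleaving, it imposes a tight polynomial cost at every fixed depth. With one SSM between two attention layers, polylogarithmic resources suffice, and a few more layers give every context its own associative recurrence.

These results concern expressiveness, and we do not show that training finds the constructions. They also leave open whether the randomness can be removed, and whether recurrences without short encodings of their composed updates can be handled in constant depth.

## Appendix A. Relationship Between Hash Layers and LSH Attention

A hash head matches labels exactly and returns a list. An LSH head matches random projections and returns an average. We show that the second implements the first. As in the recall construction of [1], we hash the query and key vectors directly. An empty bin returns zero.

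**Matching labels.** Our labels have $O(1)$ words. Encode them as $\pm1$ vectors using a code of length $O(\log n)$ and relative distance at least $1/4$. Positions that do not write, or do not read, use two distinct reserved labels.

Different labels form an angle of at least $\pi/3$, so their Gaussian projections have the same sign with probability at most $2/3$. Use $O(\log n)$ fresh sign bits in each layer. By a union bound over heads and pairs of positions, bins coincide exactly when labels do, except with probability $O(n^{-2})$. Every selected key then equals the query, so the softmax weights are uniform.

**Recovering the list.** Include $s+1$ in the payload of position $s$. Run the head with windows $1,\dots,k$, obtaining averages $\mu_1,\dots,\mu_k$, and put $\mu_0=0$.

Adding an older entry strictly lowers the mean position. Hence the $i$-th latest entry exists exactly when $\mu_i\ne\mu_{i-1}$, and it then equals $i\mu_i-(i-1)\mu_{i-1}$. Logarithmic precision suffices for this decoding. The budget $K$ grows by at most the window size, which is $O(\log n)$ in all our interleaved constructions.

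## Appendix B. Theoretical Proofs

We use the following standard Chernoff bound. If $X$ is a sum of independent indicators and $x\ge6\,\mathbb EX$, then

$$\Pr[X\ge x]\le2^{-x}. \tag{3}$$

### B.1 Proof of Proposition 1

We present the updates in rounds. The attention layers will be insensitive to some round, so the recurrent states must carry its contents.

A *$p$-restriction* independently leaves each Boolean variable free with probability $p$, and otherwise fixes it uniformly. A *term* is a conjunction of literals on distinct variables.

**Lemma 8 (Switching; cf. [5]).** *Consider ordered lists of terms, each term having at most $D$ literals. List $g$ has a quota $k_g$, with $\sum_gk_g\le K$. Let $F$ return the first $k_g$ satisfied terms of each list, or all of them if there are fewer. For $p\le1/2$ and a $p$-restriction $\rho$,*

$$\Pr[F|_\rho\text{ has decision-tree depth}\ge\ell]\le(16pKD)^\ell.$$

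*Proof.* The *frontier* of a partial assignment consists of the first $k_g$ unfalsified terms of each list $g$. It has at most $K$ members. If all of them are satisfied, $F$ is determined. Otherwise, query all free variables of the first frontier term that is not yet satisfied, and repeat. This defines a decision tree for $F|_\rho$.

Suppose the tree has a path with at least $\ell$ queries. Take the first such path and cut it after $\ell$ queries. Let $T_1,\dots,T_e$ be the terms processed. Let $V_i$ be the variables queried for $T_i$, let $\beta_i$ be their values on the path, and let $\alpha_i$ be the assignment to $V_i$ that agrees with $T_i$. Put $\rho^*=\rho\alpha_1\cdots\alpha_e$.

The term $T_i$ is in the frontier of $\rho\beta_1\cdots\beta_{i-1}$. The extension

$$\rho_i^*=\rho\beta_1\cdots\beta_{i-1}\alpha_i\cdots\alpha_e$$

does not falsify $T_i$, and every falsified term stays falsified. So $T_i$ is also in the frontier of $\rho_i^*$.

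For each queried variable, record four items:

- the index of its term $T_i$ in the frontier of $\rho_i^*$;
- its index within $T_i$;
- its value in $\beta_i$;
- whether it is the last variable of $V_i$.

There are at most $(4KD)^\ell$ possible records. Starting from $\rho_1^*=\rho^*$, the record identifies $T_i,V_i,\beta_i$, and hence $\rho_{i+1}^*$, for each $i$ in turn. Freeing all the $V_i$ recovers $\rho$.

The map from $\rho$ to the pair of $\rho^*$ and its record is therefore injective. Also, $\Pr[\rho]=(2p/(1-p))^\ell\Pr[\rho^*]\le(4p)^\ell\Pr[\rho^*]$. Summing proves the lemma. ∎

For a function $f$ on $\{0,1\}^R$ with any range, define its average sensitivity by

$$\mathrm{as}(f)=\sum_{r=1}^R\Pr_\xi[f(\xi)\ne f(\xi\oplus e_r)].$$

It is at most the decision-tree depth of $f$.

**Lemma 9 (Sensitivity).** *Let $R\le n$. Suppose each input representation of a deterministic stack of $L$ sparse layers depends on at most one bit of $\xi\in\{0,1\}^R$. Put $D=4\log_2n$. Then every output representation $f$ satisfies*

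$$\mathrm{as}(f)\le\Lambda:=(D+1)(256KD)^L.$$

*Proof.* We may assume $L\le n$, since otherwise $\Lambda\ge R$. Put $\ell=D/2$ and $p=1/(256KD)$. The bound in Lemma 8 is then $16^{-\ell}=n^{-8}$. We apply one $p$-restriction per layer, maintaining that every representation has a decision tree of depth at most $D$.

Fix a position $t$ and a leaf of its current tree. This fixes the value of $h_t$. For each head, list the leaves of the trees of all $s\le t$ in decreasing order of their score against this value. Break ties in favor of later positions, and omit scores of $-\infty$.

Each leaf is a term, and exactly one leaf of each tree is satisfied. On inputs that reach the fixed leaf of $t$, the function $F$ of Lemma 8 therefore identifies all selected pairs $(s,h_s)$.

Apply Lemma 8 to each such $F$. Apply it also to the list of leaves of $t$ itself, with quota one. There are at most $n(2^D+1)\le2n^5$ applications. Except with probability $2n^{-3}$, all these functions have depth below $\ell$ after the restriction. We can then compute the new $h_t$ by finding its leaf and evaluating the corresponding $F$, in depth at most $2\ell=D$.

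The $L$ restrictions compose to a $p^L$-restriction $\rho$, so

$$p^L\,\mathrm{as}(f)=\mathbb E_\rho\,\mathrm{as}(f|_\rho)\le D+2Ln^{-3}R\le D+1.\qquad∎$$

*Proof of Proposition 1.* Put $R=\lceil12\Lambda\rceil$ and $m=\lfloor(n-1)/R\rfloor$. We show that $B\ge m/50$. This gives

$$n\le R(m+1)\le13\Lambda(50B+1),$$

which is the proposition. We may assume $m\ge1$, so that $R\le n$.

**The input.** There are $R$ rounds, each listing the addresses $1,\dots,m$ in order. In round $r$, address $a$ receives an independent uniform bit $x_{r,a}$. The queries during these rounds are fixed.

The next token has a fixed address, has value $0$, and queries a uniform address $a$. Its answer is $\sum_rx_{r,a}$. Any remaining tokens are padding. By averaging, fix a seed for which the model errs on this query with probability at most $1/3$.

Let $\sigma_r$ be the joint state of the lower SSMs after round $r$. Let $z(x)$ be the joint state of the upper SSMs after round $R$. Let $f(x,a)$ be the representation of the query token as it enters the upper SSMs. The model's answer has the form $\psi(z(x),f(x,a))$.

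**Finding an insensitive round.** Condition on $\sigma=(\sigma_1,\dots,\sigma_R)$. The rounds remain independent, and round $r$ is uniform among the strings that take $\sigma_{r-1}$ to $\sigma_r$. Let $x^{(r)}$ be $x$ with round $r$ redrawn from this distribution.

Given $\sigma$, draw two independent inputs $x^0$ and $x^1$. For $\xi\in\{0,1\}^R$, let $x^\xi$ take round $r$ from $x^{\xi_r}$. Every $x^\xi$ has boundary states $\sigma$. Once $\sigma,x^0,x^1,a$ are fixed, the outputs of the lower SSMs in round $r$ depend only on $\xi_r$, and their output at the query token is constant. Thus Lemma 9 applies to $\xi\mapsto f(x^\xi,a)$.

For uniform $\xi$, the pair $(x^\xi,x^{\xi\oplus e_r})$ has the same law as $(x,x^{(r)})$. Averaging gives

$$\sum_{r=1}^R\Pr[f(x,a)\ne f(x^{(r)},a)]\le\Lambda.$$

Fix a round $r$ whose term is at most $\Lambda/R\le1/12$.

**Decoding that round.** Give a decoder the other rounds $x_{-r}$ and the message $(\sigma_r,z(x))$, which has at most $B$ bits. The decoder computes $\sigma_{r-1}$ from the earlier rounds and samples $x^{(r)}$. For each $a$, it guesses

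$$\psi\big(z(x),f(x^{(r)},a)\big)-\sum_{r'\ne r}x_{r',a}.$$

Averaged over $a$, this differs from $x_{r,a}$ with probability at most $1/3+1/12=5/12$. Fano's inequality and concavity of the binary entropy $H_2$ give

$$m=H(x_r\mid x_{-r})\le B+\sum_aH(x_{r,a}\mid x_{-r},\sigma_r,z)\le B+mH_2(5/12).$$

Since $1-H_2(5/12)>1/50$, we obtain $B\ge m/50$. ∎

### B.2 Proof of Proposition 2

The hash layers handle rare addresses, and the SSM stores the frequent ones.

For this proof, choose leaders differently. Every position is a $0$-leader. For $j\le L-2$, each $j$-leader is independently promoted to level $j+1$ with probability $1/\theta$. Define segments and their sums as in Section 4.2, and use the window $\kappa=\lambda\theta+2$.

Except with probability $nLe^{-\lambda}$, no address has $\lambda\theta$ consecutive unpromoted $j$-leaders for any $j\le L-2$. By (3), except with probability $2^{-\kappa}$, there are at most $6n\theta^{1-L}+\kappa$ leaders at level $L-1$. Assume both events.

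In layer $j+1\le L-1$, every $j$-leader writes its position, its highest level and its sum $Z_j$ under its address. Each $(j+1)$-leader $s$ reads its own address. The window reaches back to $\mathrm{prev}_{j+1}(s)$, or includes all earlier $j$-leaders of that address if there is no such leader. So $s$ can compute $Z_{j+1}(s)$.

In layer $L$, position $t$ reads the last $\kappa$ leaders at every level, for both $a_t$ and $q_t$. Take $P_j$ to be the latest $j$-leader of the address, and $P_L=-1$. The tiling in (2) gives the total of the address whenever it has at most $\kappa$ leaders at level $L-1$ so far.

The SSM keeps a table of addresses and totals. It inserts $a_t$ when the top-level window for $a_t$ first becomes full. The address then has exactly $\kappa$ top-level leaders, so the computed total is correct. Later values are added directly to the table. A query uses the table if its address is present, and the output of layer $L$ otherwise.

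The table needs at most $6n\theta^{1-L}/\kappa+1\le6n/\theta^L+1$ entries, and $K\le2L\kappa$. ∎

### B.3 Proof of Proposition 3

Fix the input and use the construction of Section 4. We bound three failure events.

**Segments are small.** Fix a position $s$ and a level $j$. If $s$ is a $j$-leader with $|\mathrm{Seg}_j(s)|>\lambda2^j$, then none of the $\lambda2^j$ occurrences of $a_s$ immediately before $s$ is a $j$-leader. These occurrences form a fixed set. If $c_i$ of them lie in the $i$-th $j$-interval, the set contains no leader with probability

$$\prod_i(1-c_i2^{-j})\le e^{-\lambda}.$$

Thus, except with probability $nJe^{-\lambda}$, every level-$j$ segment has at most $\lambda2^j$ members.

**The replay misses nothing.** For each $s$ and $j$, let $A$ contain the last $\lambda2^j$ occurrences of $a_s$ up to $s$, or all of them if there are fewer. Add to $A$ the occurrences of $a_s$ in $(s,s+2^{j+1})$. This set is fixed by the input, and $|A|\le(\lambda+2)2^j$.

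The expected number of members of $A$ with a given tag residue modulo $2^j$ is at most $\lambda+2\le k/6$. By (3), except with probability $n^2J2^{-k}$, all these counts are below $k$, for every $s$, $j$ and residue.

A replay position $t$ for the leader $s$ satisfies $t<s+2^{j+1}$. So $A$ contains every occurrence of $a_s$ from the start of the segment to $t$. The window at $t$ therefore includes all members of the segment with residue $t\bmod2^j$. Each residue is read exactly once during the replay, so Layer 3 produces $Z_j(s)$.

**The query misses nothing.** Fix $t$ and $j\le J-2$, and condition on the leaders of all levels up to $j$. Let $s_1>s_2>\cdots$ be the $j$-leaders with address $q_t$ whose level-$j$ sums have been published by time $t$. The window omits a term of (2) only if $s_{k+1}>P_{j+1}$.

Among the $(j+1)$-intervals that have begun by time $t$, only the last two can have an unpublished leader. These two contain at most four $j$-leaders. Hence $s_{k+1}>P_{j+1}$ implies that none of $s_5,\dots,s_{k+1}$ is a $(j+1)$-leader.

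If two of them share a $(j+1)$-interval, this is impossible. Otherwise, it requires losing $k-3$ independent coin tosses. A union bound over $t$ and $j$ gives probability at most $nJ2^{3-k}$. Level $J-1$ has only two leaders and cannot overflow.

The total failure probability is at most

$$nJe^{-\lambda}+n^2J2^{-k}+nJ2^{3-k}=O(n^{-2}).$$

Each level uses $O(1)$ words of state and $O(1)$ heads with window at most $k$. This gives $B,K=O(\log^2n)$. Each position performs polylogarithmically many dictionary operations, comparisons and additions, which gives the time bound. ∎

### B.4 Proof of Proposition 4

Without the first SSM, a replay position does not know which address to request. We instead replay whole hash classes of addresses, and identify their members by sampling. We keep $\lambda$, $k$ and the tags from Section 4.

**Reduction to intervals.** Given $t$, put $e_0=t+1$, and for $1\le j\le J$ put

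$$e_j=2^j\max\{0,\lfloor(t+1)/2^j\rfloor-1\}.$$

Then $e_J=0$, and $[e_{j+1},e_j)$ is a union of at most three $j$-intervals. For $j\ge1$, the interval following each of these has ended by time $t$.

It therefore suffices to achieve the following for every $j$-interval $I$ that has a successor, and every address $a$ occurring in $I$. Some position of the successor must publish the total of $a$ over $I$ under the label $(I,a)$. Singletons publish their own values. The query takes one copy of each total that it needs, and treats a missing total as zero.

**Construction.** For each level $1\le j<J$ and each scale $0\le i\le j$, run $2\lambda$ copies of the following procedure. Each copy uses its own pairwise independent hash $g$ from addresses to $2^{j-i}$ classes.

Divide the successor of $I$ into runs of length $2^i$, one for each class.

1. In the first hash layer, $u\in I$ writes $(a_u,v_u)$ under $(I,g(a_u),\tau_u\bmod2^i)$. The position at offset $o$ of run $c$ reads $(I,c,o)$ and $(I,c,0)$, each with window $k$. The second list is the same throughout the run. Call its addresses the *candidates*.
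2. The SSM resets at the start of each run. For each of the at most $k$ candidates, it adds the values with that address in the lists $(I,c,o)$. It also records whether any window was full.
3. If no window was full, the last position of the run publishes the candidates' totals in the second hash layer, using separate heads with window one.

If no window was full, every update in class $c$ was counted exactly once. Thus every published total is correct.

**Every total is published.** Suppose $a$ occurs $f\ge1$ times in $I$. Let $i$ be the largest integer with $\lambda2^i\le f$, or let $i=0$ if $f<\lambda$. Then $i\le j$ and $f<2\lambda2^i$.

At this scale, the expected number of updates to other addresses in the class of $a$ is at most $2^i$. By Markov's inequality, except with probability $2^{-2\lambda}$, some copy has at most $2^{i+1}$ such updates. Fix the first such copy. This choice is independent of the tags.

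The class has at most $2(\lambda+1)2^i$ updates, so each residue has expected load at most $k/6$. By (3), some window is full with probability at most $n2^{-k}$. The address $a$ fails to be a candidate with probability $(1-2^{-i})^f$. This is zero if $i=0$, and at most $e^{-\lambda}$ otherwise.

There are at most $nJ$ pairs $(I,a)$, so the total failure probability is $O(n^{-2})$. The model runs $O(\log^3n)$ copies, each with $O(k)$ reads and $O(k)$ words of state. ∎

## Appendix C. Extending Joint Tally Beyond Sums

### C.1 Proof of Proposition 6

Random tags scramble the order of a segment, so we replace them with ranks.

Use the first two blocks to tally the constant value $1$, with query $a_t$. By Proposition 3, each position learns its rank

$$\nu_t=|\{s\le t:a_s=a_t\}|.$$

The next two blocks follow Section 4.3, with Layer 1 also storing $\nu_s$. In the second head of Layer 2, position $u$ now writes under the label $(a_u,\lceil\nu_u/k\rceil)$. Each label is written at most $k$ times, so the window always contains the whole bin.

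During the replay for a $j$-leader $s$, the position at offset $o\in\{0,\dots,2^j-1\}$ reads

$$\big(a_s,\ \lceil\nu_s/k\rceil-(2^j-1)+o\big).$$

For $j\ge1$ we have $k(2^j-1)\ge\lambda2^j$. These bins therefore cover the last $\lambda2^j$ occurrences of $a_s$ up to $s$, in increasing order. By the first step of Appendix B.3, they cover the whole segment with high probability.

Each replay position multiplies, in order, the segment members that it receives. Layer 3 multiplies these partial products, resetting to the identity at interval boundaries. It thus obtains the ordered product over the segment.

The segments in (2) are consecutive pieces of the history of $q_t$. Multiplying their products in the order of their leaders gives the answer. The third step of Appendix B.3 is unchanged, and the total failure probability is $O(n^{-2})$. Each level stores $O(b+\log n)$ bits. ∎

### C.2 Proof of Corollary 7

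After scaling and shifting, two compared values $x_s$ and $z_t$ are nonnegative $b$-bit integers, with $b=O(\log n)$. Exactly one of $2b+1$ cases holds. Either they are equal, or they first differ at a specified bit, in a specified direction. The case determines the outcome of the comparison.

Each case is an equality between a label computed at $s$ and a label computed at $t$. For equal values, the label is the value itself. For a first difference at bit $i$, it is the prefix above bit $i$. A position whose own bit $i$ has the wrong value uses a label that matches nothing.

For a selector with $c$ comparisons, concatenate these labels. The selector becomes a disjoint union of at most $(2b+1)^c$ equality relations, each with an address of $O(1)$ words.

For each relation, run two instances of Proposition 3 in parallel, one on the values to be averaged and one on the constant $1$. Adding the results gives the exact sum and the exact count over the selected positions, and hence the rounded mean.

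Each head of the program thus takes two blocks, and its position-wise operations are carried out directly. There are polylogarithmically many instances, each failing with probability $O(n^{-2})$ on its correct input. A union bound completes the proof. ∎
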